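\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fik}{f_{i_k}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\etamax}{\eta^{\max}}
\newcommand{\etamin}{\eta^{\min}}
\newcommand{\etabar}{\bar\eta^{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{One Inequality for the Memory: A Short Convergence Proof\\ for Nonmonotone Stochastic Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galli, Rauhut and Schmidt showed that Stochastic Gradient Descent (SGD) with a nonmonotone line search converges linearly on strongly convex problems under interpolation. Their proof uses three lemmas and follows separately the two branches of the maximum that defines the nonmonotone term. We observe that one linear bound dominates both branches. Their theorem then follows from a three-line computation, with the same constants and the same range of parameters. The same bound gives rates for convex functions and under the Polyak--\L{}ojasiewicz (PL) condition. In these two settings we show that the published statements are false, and we prove corrected versions.
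\end{abstract}

\section{Introduction}

A line search lets SGD choose its step size from the loss on the current mini-batch. If the model interpolates the data, the stochastic Armijo rule converges linearly on strongly convex problems \citep{vaswani19}. That rule rejects every step that increases the mini-batch loss. To admit longer steps, \citet{galli23} compare the new loss with a reference value $C_k$ that remembers earlier losses. Their leading result, Theorem 1, states that the linear rate survives when the memory parameter $\xi$ is small enough.

The value $C_k$ is the maximum of the current loss and an average with time-dependent weights. Most of the original proof is spent on this structure. In this paper, we show that the structure can be discarded at the outset. When the optimal value is normalized to zero,
\begin{equation}\label{eq:key}
\fik(w_k)\;\le\; C_k\;\le\; \fik(w_k)+\xi\, C_{k-1},
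\end{equation}
and the proof needs nothing else about the recursion. The upper bound looks wasteful, since its coefficients add up to $1+\xi$ while those of an average add up to $1$. Nevertheless, it reproduces the constants of the theorem exactly. The complete proof consists of Lemma \ref{lem} and Section \ref{app:sc} of the Appendix.

\citet{galli23} state two further theorems, for convex and for PL functions. We do not prove these as printed, because both have one-dimensional counterexamples. We derive corrected versions from \eqref{eq:key}, each in a few lines.

\section{Related Works}

Nonmonotone line searches go back to \citet{grippo86}, and the averaged reference value to \citet{zhang04}. \citet{sachs11} and \citet{grapiglia21} treat deterministic nonmonotone rules as the Armijo rule plus a nonnegative slack. Inequality \eqref{eq:key} takes the same view and bounds the slack by $\xi C_{k-1}$.

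The closest work is \citet{galli23}, and we keep their Lyapunov function, which is part of the statement to be proved. Like them, we use three ideas from the analyses of the stochastic Armijo and Polyak step sizes \citep{vaswani19,loizou21}. Smoothness bounds the step size from below, the step size rule bounds the gradient norm, and convexity of the sampled loss allows one to replace the random step size by its lower bound. Our contribution is the treatment of the nonmonotone term, together with the counterexamples.

Among later works, \citet{lapucci24} study stochastic line searches along general directions and restrict their analysis to the monotone rule. \citet{galli26a} obtain high-probability rates for the monotone rule from the fact that the distance to the minimizer never increases. That property fails for the rule considered here. \citet{galli26b} prove convergence of a Zhang--Hager search for full-batch gradient descent without global smoothness. We know of no proof of Theorem \ref{thm:sc} other than the original one.

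\section{Methods}

We minimize $f=\frac1M\sum_{i=1}^M f_i$ over $\R^n$. Each $f_i$ has an $L_i$-Lipschitz gradient, and $\Lmax:=\max_i L_i$. From a fixed $w_0$, SGD computes $w_{k+1}=w_k-\eta_k\nabla\fik(w_k)$. Here $i_k$ is a random index, or a random mini-batch over which the losses are averaged. Conditionally on $w_k$, the function $\fik$ and its gradient are unbiased estimates of $f$ and $\nabla f$.

By \emph{interpolation} we mean that a minimizer $w^*$ of $f$ satisfies
\begin{equation}\label{eq:interp}
f_i(w)\ge f_i(w^*)=f(w^*)\qquad\text{for all $i$ and $w$.}
\end{equation}
This is the assumption that \citet{galli23} use. Their formal definition mentions only the common minimizer, but the proof of their Lemma 3 takes the equality of the minimum values to be part of it. In Section \ref{app:minima} we show that their theorem is false without this equality, and we give the bound that holds instead.

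Fix $c,\delta\in(0,1)$, $\xi\in[0,1]$ and $0<\etabar<\etamax$. The initial step size $\eta_{k,0}\in[\etabar,\etamax]$ is arbitrary and may depend on $i_k$. The line search returns the first $\eta_k$ among $\eta_{k,0},\delta\eta_{k,0},\delta^2\eta_{k,0},\dots$ for which
\begin{equation}\label{eq:ls}
\fik\big(w_k-\eta_k\nabla\fik(w_k)\big)\le C_k-c\,\eta_k\|\nabla\fik(w_k)\|^2.
\end{equation}
Starting from $Q_0=0$ and $C_{-1}=f_{i_0}(w_0)$, the reference values are given for $k\geq 0$ by
\begin{equation}\label{eq:C}
C_k=\max\left\{\frac{\xi Q_kC_{k-1}+\fik(w_k)}{Q_{k+1}},\ \fik(w_k)\right\},\qquad Q_{k+1}=\xi Q_k+1.
\end{equation}
Throughout, $\etamin:=\min\{2\delta(1-c)/\Lmax,\ \etabar\}$.

\section{Rates of Convergence}

All three theorems concern the method \eqref{eq:ls}--\eqref{eq:C} and are numbered as in \citet{galli23}. The proofs are in Section \ref{app:rates} of the Appendix. The first is their Theorem 1, with the slightly better factor $d^{k+1}$ in place of $d^k$.

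\begin{theorem}\label{thm:sc}
Suppose that interpolation holds, every $f_i$ is convex and $f$ is $\mu$-strongly convex. Let $c>\frac12$ and $\xi<\big(1+\frac{\etamax}{\etamin(2c-1)}\big)^{-1}$. Then, for all $k\ge0$,
\[
\E\big[\|w_{k+1}-w^*\|^2+a(C_k-f(w^*))\big]\le d^{k+1}\big(\|w_0-w^*\|^2+a(f(w_0)-f(w^*))\big),
\]
where $a:=\etamin(2-\frac1c)$, $b:=(1+\frac{\etamax}{ac})\xi$ and $d:=\max\{1-\etamin\mu,\,b\}\in(0,1)$.
\end{theorem}

The original proof bounds the step size (their Lemma 1), estimates the weights in \eqref{eq:C} (their Lemma 2), and bounds the reference values from below by two inductions with two cases each (their Lemma 3). It then carries out the Lyapunov computation once for each branch of the maximum. We retain the step size bound and replace the other two lemmas by \eqref{eq:key}. The computation is then done once, and neither the weights nor the maximum appear in it.

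The same computation with a smaller weight $a$ covers the convex case.

\begin{theorem}\label{thm:cvx}
Suppose that interpolation holds and every $f_i$ is convex. Let $c>\frac12$, $0<a_1<2-\frac1c$ and $\xi\le\frac{a_1}{2}\frac{\etamin}{\etamax}$. Then, for all $k\ge1$,
\[
\E[f(\bar w_k)-f(w^*)]\le\frac{d_1}{k}\Big(\frac{1}{\etamin}\|w_0-w^*\|^2+a_1(f(w_0)-f(w^*))\Big),
\]
where $\bar w_k:=\frac1k\sum_{j=0}^{k-1}w_j$ and $d_1:=\frac{c}{c(2-a_1)-1}$.
\end{theorem}

The bound is the published one, once the index range of the average is corrected. The hypotheses are stronger: the published statement asks only for $\xi<a_1/2$ and for convexity of $f$. Its proof treats $\sum_j\eta_j^{-1}(\|w_j-w^*\|^2-\|w_{j+1}-w^*\|^2)$ as a telescoping sum after replacing $\eta_j$ by $\etamin$, although the differences may be negative. Sections \ref{app:memory} and \ref{app:nonconvex} show that neither of our two changes to the hypotheses can be dropped.

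Finally, $f$ satisfies the PL condition with constant $\mu>0$ if $\|\nabla f(w)\|^2\ge2\mu(f(w)-f(w^*))$ for all $w$.

\begin{theorem}\label{thm:pl}
Suppose that interpolation and the PL condition hold. Set $K:=\frac1{\etamin}+\frac{\Lmax}{2c}-2\mu$ and $a_2:=\frac12\big(\frac1{\etamax}-K\big)$. Let $\etamax K<1$ and $\xi<\frac{a_2c}{a_2c+\Lmax}$. Then, for all $k\ge0$,
\[
\E\big[f(w_{k+1})-f(w^*)+a_2\etamax(C_k-f(w^*))\big]\le d_2^{k+1}(1+a_2\etamax)(f(w_0)-f(w^*)),
\]
where $\nu:=\etamax(K+a_2)$, $b_2:=(1+\frac{\Lmax}{a_2c})\xi$ and $d_2:=\max\{\nu,b_2\}<1$.
\end{theorem}

The published statement has $\min\{\nu,b_2\}$ in place of the maximum. In place of $K$ it has
\begin{equation}\label{eq:Kprime}
K':=\frac{\Lmax-4\mu c(1-c)}{2\delta c(1-c)}=\frac{\Lmax}{2\delta(1-c)}+\frac1\delta\Big(\frac{\Lmax}{2c}-2\mu\Big).
\end{equation}
It also assumes $\etabar>2\delta(1-c)/\Lmax$ and $c>\Lmax/(4\mu)$, so that $K'<K$. Section \ref{app:pl-ex} shows that the statement with $K'$ fails for both the minimum and the maximum.

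\section{Conclusion}

The linear rate of the stochastic Zhang--Hager search follows from the monotone argument and the bound \eqref{eq:key}. Our proofs apply unchanged to any other reference values that start from the same $C_{-1}$ and satisfy \eqref{eq:key}. In the worst case, $\xi$ must be of order at most $\etamin/\etamax$ (Section \ref{app:memory}). A guarantee for the value $\xi=1$ used in the experiments of \citet{galli23} would therefore need more information about the losses or the initial step size.

\appendix
\section*{Appendix}

\section{Convergence Rates}\label{app:rates}

Subtracting $f(w^*)$ from every $f_i$ lowers every $C_k$ by the same amount and leaves the iterates unchanged. We may thus assume $f_i\ge f_i(w^*)=0$. Write $\varphi_k:=\fik(w_k)$ and $g_k:=\nabla\fik(w_k)$. By definition, $C_k\ge\varphi_k\ge0$ and $C_{-1}=\varphi_0$. Since the step sizes are bounded, all random variables below are bounded for each fixed $k$.

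The only outside fact about smooth functions that we use is the descent inequality. If $\nabla h$ is $L$-Lipschitz, then $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2$. It applies to $f$ and to $\fik$ with $L=\Lmax$.

\begin{lemma}\label{lem}
For all $k\ge0$, we have $\etamin\le\eta_k\le\etamax$ and
\begin{equation}\label{eq:chain}
c\,\eta_k\|g_k\|^2\le C_k\le\varphi_k+\xi C_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
The descent inequality and $\varphi_k\le C_k$ give $\fik(w_k-\eta g_k)\le C_k-(1-\frac{\eta\Lmax}{2})\eta\|g_k\|^2$, so every trial step $\eta\le2(1-c)/\Lmax$ is accepted. Hence $\eta_k=\eta_{k,0}$ or $\eta_k/\delta>2(1-c)/\Lmax$, which gives the range of $\eta_k$. The first inequality in \eqref{eq:chain} holds because the left side of \eqref{eq:ls} is nonnegative. The second is immediate from \eqref{eq:C}, since $Q_{k+1}=1+\xi+\dots+\xi^k\ge\max\{1,Q_k\}$.
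\end{proof}

\subsection{Strongly Convex Functions}\label{app:sc}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Let $V_k:=\|w_k-w^*\|^2+aC_{k-1}$ and $D_k:=\langle g_k,w_k-w^*\rangle-\varphi_k$. Convexity of $\fik$ gives $D_k\ge0$. Since $\etamin\le\eta_k\le\etamax$, the definitions of $a$ and $b$ give $a+\eta_k/c\le2\eta_k$ and $(a+\eta_k/c)\xi\le ab$. Using first \eqref{eq:chain} and then these facts,
\begin{align}
V_{k+1}&=\|w_k-w^*\|^2-2\eta_k(D_k+\varphi_k)+\eta_k^2\|g_k\|^2+aC_k\notag\\
&\le\|w_k-w^*\|^2-2\eta_k(D_k+\varphi_k)+(a+\eta_k/c)(\varphi_k+\xi C_{k-1})\label{eq:step}\\
&\le\|w_k-w^*\|^2-2\etamin D_k+ab\,C_{k-1}.\notag
\end{align}
Unbiasedness and strong convexity give
\[
\E[D_k\mid w_k]=\langle\nabla f(w_k),w_k-w^*\rangle-f(w_k)\ge\tfrac\mu2\|w_k-w^*\|^2.
\]
Thus $\E V_{k+1}\le d\,\E V_k$, and the bound follows from $\E V_0=\|w_0-w^*\|^2+af(w_0)$. Finally, $d\in(0,1)$ because the hypothesis on $\xi$ says exactly that $b<1$, and $0<\etamin\mu\le\etamin\Lmax\le2\delta(1-c)<1$.
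\end{proof}

\subsection{Convex Functions}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
Inequality \eqref{eq:step} holds for any weight $a\ge0$ in $V_k$. Choose $a:=a_1\etamin$. Since $1/d_1=2-a_1-1/c>0$, we have $a+\eta_k/c\le(2-1/d_1)\eta_k$ and $(a+\eta_k/c)\xi\le2\etamax\xi\le a$. Together with $D_k\ge0$, this turns \eqref{eq:step} into
\[
V_{k+1}\le V_k-\frac{\etamin}{d_1}\varphi_k.
\]
Summing and taking expectations gives $\sum_{j=0}^{k-1}\E f(w_j)\le d_1\E V_0/\etamin$. Divide by $k$ and apply Jensen's inequality.
\end{proof}

\subsection{Functions Satisfying the PL Condition}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
Apply the descent inequality to $f$, divide by $\eta_k$ and add $a_2C_k$. By Lemma \ref{lem} and $f\ge0$,
\[
\frac{f(w_{k+1})}{\etamax}+a_2C_k\le\frac{f(w_k)}{\etamin}-\langle\nabla f(w_k),g_k\rangle+\Big(a_2+\frac{\Lmax}{2c}\Big)(\varphi_k+\xi C_{k-1}).
\]
By unbiasedness and the PL condition, the expectation of the right side is at most $(K+a_2)\E f(w_k)+a_2b_2\E C_{k-1}$. Hence $W_k:=f(w_k)+a_2\etamax C_{k-1}$ satisfies $\E W_{k+1}\le d_2\E W_k$, with $\E W_0=(1+a_2\etamax)f(w_0)$. The hypotheses give $\nu=(1+\etamax K)/2<1$ and $b_2<1$.
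\end{proof}

\section{Counterexamples}

This section explains the hypotheses above and is not used in the proofs. In all the examples, $n=1$, $w^*=0$, and the indices are independent and uniform.

\subsection{Unequal Minimum Values}\label{app:minima}

Let $f_1(w)=w^2/2$, $f_2(w)=w^2/2+1$ and $w_0=0$. The right side in Theorem \ref{thm:sc} is zero. We have $C_1=f_{i_1}(0)$ unless $(i_0,i_1)=(2,1)$, in which case $C_1=\xi/(1+\xi)$. Thus $\E C_1-f(w^*)=\xi/(4+4\xi)$, and the bound fails at $k=1$ for every $\xi>0$.

If $w^*$ is only assumed to minimize every $f_i$, our proof still applies, with one extra term. Put $\sigma:=\max_if_i(w^*)-\min_if_i(w^*)$, $\varphi_k:=\fik(w_k)-\fik(w^*)$, $\Gamma_k:=C_k-\fik(w^*)\geq0$ and $\Gamma_{-1}:=\varphi_0$. The proof of Lemma \ref{lem} now gives
\[
c\,\eta_k\|g_k\|^2\le\Gamma_k\le\varphi_k+\xi(\Gamma_{k-1}+\sigma).
\]
With $\Gamma$ in place of $C$, Section \ref{app:sc} yields $\E V_{k+1}\le d\,\E V_k+ab\sigma$. Since $\E\Gamma_k=\E C_k-f(w^*)$, Theorem \ref{thm:sc} holds with $ab\sigma/(1-d)$ added to its right side.

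\subsection{Too Much Memory}\label{app:memory}

Given $\xi\in(0,1]$, choose an integer $m$ such that $\varepsilon:=4^{-m}\le\xi/122$. Let
\[
f_1(w)=\tfrac12w^2,\quad f_2(w)=\tfrac\varepsilon2w^2,\quad c=\tfrac34,\quad\delta=\tfrac14,\quad\etabar=1,\quad\eta_{k,0}=\etamax=8/\varepsilon,\quad w_0=1.
\]
Every step multiplies the iterate by $1-2\cdot4^j$ for some integer $j$, so $|w_{k+1}|\ge|w_k|/2$. Suppose that $(i_{k-1},i_k)=(1,2)$. Then \eqref{eq:ls} gives $C_{k-1}\ge f_1(w_k)$, and $Q_k\ge1$ gives $C_k\ge\frac{\xi}{1+\xi}C_{k-1}\ge\xi w_k^2/4$. The first trial point $-7w_k$ is therefore accepted, because
\[
f_2(-7w_k)+c\,\etamax f_2'(w_k)^2=\tfrac{122}{4}\varepsilon w_k^2\le C_k.
\]
This pair of indices has probability $1/4$, so $\E w_{2k+2}^2\ge\frac{49}{16}\E w_{2k}^2$ and $\E w_{2k}^2\ge3^k$.

For $\xi<1/4$, the published Theorem 2 applies with $a_1=1/2$. It would give $\E(\sum_{j\le k}w_j)^2=O(k)$, and hence $\E w_k^2=O(k)$ by taking differences. This is a contradiction. Moreover, $\etamin/\etamax=\varepsilon/64$, so the method diverges in mean square already at $\xi=7808\,\etamin/\etamax$. For these $c$ and $\delta$, the restrictions on $\xi$ in Theorems \ref{thm:sc} and \ref{thm:cvx} thus have the right order in $\etamin/\etamax$.

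\subsection{A Convex Sum of Non-convex Losses}\label{app:nonconvex}

For $i=1,\dots,4$, let $f_i(0)=0$ and $f_i(w)=w^2(1+\sin\theta_i)$ for $w\neq0$, where $\theta_i=4\log|w|+i\pi/2$. Then $f(w)=w^2$ and interpolation holds. For $w\neq0$,
\[
f_i'(w)=w\,s_i(w),\qquad s_i(w):=2+2\sin\theta_i+4\cos\theta_i,\qquad f_i''(w)=2+12\cos\theta_i-14\sin\theta_i.
\]
Since $f_i'$ is continuous at $0$, we may take $\Lmax=28$. At each $w\neq0$, all four $s_i$ are at most $8$. The angles are $\pi/2$ apart, so one of the $s_i$ is at most $2-\sqrt{20}\cos(\pi/4)<-1$.

Let $c=3/4$, $\etamax=1/56$, $\etabar=\etamax/24$ and $w_0=1$. Choose $\eta_{k,0}=\etamax$ if $s_{i_k}(w_k)<0$, and $\eta_{k,0}=\etabar$ otherwise. Since $\etamax=2(1-c)/\Lmax$, there is no backtracking. The iterates $w_{k+1}=w_k(1-\eta_ks_{i_k}(w_k))$ stay positive, and
\[
\E[\eta_ks_{i_k}(w_k)\mid w_k]\le\tfrac14(-\etamax+24\etabar)=0.
\]
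Thus $\E w_k\ge1$ and $\E f(\bar w_k)\ge1$ for all $k\geq1$, whatever the value of $\xi$. Convexity of $f$ alone does not suffice in Theorem \ref{thm:cvx}.

\subsection{The Published PL Constants}\label{app:pl-ex}

Let $M=1$, $f(w)=w^2/2$ and $\Lmax=1$, and use the valid PL constant $\mu=0.99$. Take
\[
c=\tfrac12,\quad\delta=\tfrac1{10},\quad\xi=\tfrac1{20},\quad\etabar=1,\quad\eta_{k,0}=\etamax=\tfrac32,\quad w_0=1.
\]
Here \eqref{eq:Kprime} gives $K'=1/5$. All hypotheses of the published Theorem 3 hold, and its constants are $a_2=7/30$, $\nu=0.65$ and $b_2=67/140<\nu$.

The trial step $3/2$ is accepted only if $C_k\ge\frac74f(w_k)$, while the next trial step $3/20$ is always accepted. We have $C_0=f(w_0)$. If $C_k<\frac74f(w_k)$, then $f(w_{k+1})=0.7225f(w_k)$, and \eqref{eq:chain} gives
\[
C_{k+1}\le f(w_{k+1})+\tfrac7{80}f(w_k)<\tfrac74f(w_{k+1}).
\]
By induction, $f(w_k)=0.7225^kf(w_0)$ for all $k$. This is not $O(\max\{\nu,b_2\}^k)$.

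\end{document}
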